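# Exponential lower bounds for the coordinate search of MINQ8 on convex quadratic programs of rank one

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove lower bounds for `fixbounds`, the cyclic coordinate search that opens every iteration of the quadratic programming algorithm MINQ8. They hold in exact arithmetic for convex problems on $[0,1]^n$ with a Hessian of rank one, started at the origin. In the worst case, the number of sweeps is (i) at least $2^{\lfloor (n-1)/7\rfloor}$ for the order of the variables used in MINQ8, (ii) $2^{\Omega(n)}$ for every fixed order chosen deterministically without regard to the linear term, and (iii) at least $2^{n^{1/6}}$, with probability tending to one along a sequence of problems, for a uniformly random order that is drawn once. For the order of MINQ8, predicting the output of `fixbounds` is PSPACE-complete. The results carry over to strictly convex problems with condition number arbitrarily close to one.

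**Keywords** Bound constrained quadratic programming · Coordinate search · Rank one Hessian · Worst-case complexity · PSPACE-completeness

## 1 Introduction

This paper is about the convex quadratic program

$$\begin{array}{l}\min\ f(x):=c^Tx+\frac12(a^Tx-b)^2\\ \text{s.t. }\ x\in[0,1]^n,\end{array}\tag{1}$$

where $a,c\in\mathbb R^n$ and $b\in\mathbb R$. Its variables interact only through the scalar $a^Tx$, and it can be solved by sorting the ratios $c_i/a_i$.

The algorithm MINQ8 of Huyer and Neumaier [5] minimizes functions $\gamma+c^Tx+\frac12(Ax-b)^TD(Ax-b)$ over a box, where $A$ has $m$ rows and $D$ is diagonal. Thus (1) belongs to the smallest nontrivial case, $m=1$. Every iteration of MINQ8 begins with the subprogram `fixbounds`. It sweeps through the variables in a fixed order, moves a variable to a bound whenever this decreases the objective, and repeats until nothing changes. Its purpose is to make the subsequent linear algebra cheaper. For strictly convex problems and special parameter values, MINQ8 is known to terminate finitely [5, Theorem 2]. We ask whether this can be improved to a polynomial bound on the running time, at least for very simple problems.

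Started at a vertex, `fixbounds` is a single-flip local search for a quadratic function of binary variables. By the work of Schäffer and Yannakakis [13], such a search can take exponentially long under every pivot rule, and computing its result is PSPACE-hard. Explicit exponential examples are due to Monien and Tscheuschner [10], Papp [11], Michel and Scott [9], and Kaznatcheev and Volgering [6]. Some of these examples are very sparse, but none of these results bounds the rank of the Hessian. For convex problems, Disser and Mosis [2] recently proved exponential lower bounds for the algorithms of Wolfe and of Lawson and Hanson by simulating the simplex method.

The closest results for rank one come from scheduling. For $c=0$, $a>0$ and $b=\frac12\sum_i a_i$, a flip moves a job between two identical machines. Brucker et al. [1] showed that every improving sequence then has length $O(n^2)$. Rohwedder et al. [12] obtained an exponential sequence on two machines by moving three jobs per step, with the steps chosen adversarially. A nonzero $c$ corresponds to a weighted congestion game on two links with player-specific constants, a model of Mavronicolas et al. [8].

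We show that a linear term is enough to make single flips exponential in rank one, with the steps chosen by the algorithm itself. On some problems (1), MINQ8 started at zero spends exponential time before it solves its first linear system. This cannot be repaired by another fixed order computed from the Hessian, and shuffling the variables once still leaves a superpolynomial bound. Running a smaller instance repeatedly is a standard device in such proofs; see, e.g., [7,9]. The difficulty here is that starting, monitoring and resetting all the smaller instances must be done through a single number.

In Sect. 2 we describe `fixbounds` and set up a system of variables acting on different scales. Section 3 contains the three lower bounds. In Sect. 4 we show that the output is PSPACE-complete to predict, as Fearnley and Savani [4] did for Dantzig's simplex rule. Strictly convex problems are treated in Sect. 5, and Sect. 6 gives an example and discusses the limits of the results.

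## 2 The `fixbounds` algorithm on problems with one row

All statements refer to [5, Algorithm 1] in exact arithmetic. Unless stated otherwise, the starting point is $x=0$. The iterates are then vertices of the box, and the subprogram takes the following form.

> **Input:** a permutation `ind` of $1,\dots,n$
> $x=0$
> **repeat**
> &emsp; **for** $j=1$ **to** $n$ **do**
> &emsp;&emsp; $i=\texttt{ind}(j)$
> &emsp;&emsp; replace $x_i$ by $1-x_i$ if this strictly decreases $f$
> **until** the **for** loop has not changed $x$
> **Output:** $x$

**Algorithm 1:** `fixbounds` started at the origin

In MINQ8, `ind` sorts the numbers $d_i=a_i^2/2$ in ascending order. In our examples for this order, variables with equal $d_i$ have identical data, so the treatment of ties is irrelevant. The parameters of MINQ8, including the iteration limit `maxit`, do not restrict the loop in Algorithm 1.

**Notation.** We call `ind` the **order** and one execution of the **for** loop a **sweep**. When a variable is visited, it may **go up** from 0 to 1 or **go down** from 1 to 0. It is convenient to let the sweeps continue forever. If $x$ changes in sweep $N$, then Algorithm 1 makes at least $N$ sweeps.

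### 2.1 Thresholds

Let $s:=a^Tx-b$ be the residual. For $a_i>0$, put

$$L_i:=-\frac{c_i}{a_i}-\frac{a_i}{2},\qquad U_i:=L_i+a_i .$$

Raising $x_i$ changes $f$ by $a_i(s-L_i)$, and lowering it changes $f$ by $a_i(U_i-s)$. Hence

$$x_i=0\text{ goes up iff }s<L_i,\qquad x_i=1\text{ goes down iff }s>U_i. \tag{2}$$

Equivalently, $x_i$ goes up iff the residual after the move is below $U_i$, and it goes down iff the residual after the move is above $L_i$. We may prescribe either threshold freely by setting

$$c_i:=-a_i(L_i+a_i/2). \tag{3}$$

### 2.2 Levels

We partition the variables into **levels** $0,\dots,K$. Each variable has a positive integer **size** $\alpha_i$. Each level has an integer **offset** $\beta_k$ and a **height**

$$h_k:=\sum_{i\text{ in level }k}\alpha_ix_i-\beta_k .$$

A variable of level $k$ gets the weight $a_i:=\alpha_i\lambda^k$, and $b:=\sum_k\beta_k\lambda^k$. Thus

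$$s=\xi+\sum_k\lambda^kh_k \tag{4}$$

with $\xi=0$. In Sect. 4 we perturb $a$ and $b$ slightly, so we allow a term $\xi=\xi(x)$ with $|\xi|<\frac12$.

There are two kinds of variables in level $k$:

- A **raiser** has $L_i=-\lambda^k/2$.
- A **dropper**, which occurs only for $k\ge1$, has $U_i=(\tau_i-\frac12)\lambda^{k-1}$ for a positive integer $\tau_i$, its **trigger value**.

Let $H$ bound all sizes, all trigger values and all possible values of $|h_k|$. We choose an even integer $\lambda\ge2H+1$. Then

$$0<U_i\le H\lambda^k\quad\text{for every variable }i\text{ of level }k. \tag{5}$$

Without the perturbation, the numbers (3) are integers. Indeed, $a_i$ is even and $2L_i$ is an integer for $k\ge1$, and a raiser of level 0 has $c_i=-a_i(a_i-1)/2$.

**Lemma 1** *Suppose that $h_j=0$ for all $j>k$.*

*(a) A raiser of level $k$ at 0 goes up iff $h_k<0$. At 1, it goes down iff $h_k\ge\alpha_i$.*

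*(b) A dropper of level $k$ at 1 goes down iff either $h_k>0$, or $h_k=0$ and $h_{k-1}\ge\tau_i$. At 0, it goes up iff either $h_k<-\alpha_i$, or $h_k=-\alpha_i$ and $h_{k-1}<\tau_i$.*

*(c) If $h_k>0$, every variable of a lower level is 0 after its visit. If $h_k<0$, no variable goes down.*

*(d) Among the variables of the levels above $k$, only droppers of level $k+1$ with $\tau_i\le h_k$ can move.*

*Proof* Put $r_k:=\xi+\sum_{j<k}\lambda^jh_j$. Since $H+\frac12\le\lambda/2$, induction gives $|r_k|<\lambda^k/2$ at every vertex. By assumption, $s=\lambda^kh_k+r_k$.

It follows that $s<-\lambda^k/2$ if $h_k<0$, and $s>-\lambda^k/2$ otherwise. Applied to the vertex with $x_i=0$, this proves (a).

A dropper has $0<U_i<\lambda^k/2$, so $s-U_i$ has the sign of $h_k$ if $h_k\ne0$. If $h_k=0$, then
$$s-U_i=\lambda^{k-1}\left(h_{k-1}-\tau_i+\tfrac12\right)+r_{k-1},$$
which is positive for $h_{k-1}\ge\tau_i$ and negative otherwise. Applied to the vertex with $x_i=1$, this proves (b).

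If $h_k>0$, then $s>\lambda^k/2$, and by (5) this exceeds both thresholds of every variable of a lower level. If $h_k<0$, then $s<0<U_i$ for all $i$. This proves (c). Finally, (d) follows by applying (a) and (b) to the higher levels. □

Thus a level at positive height resets the levels below it. A level at height zero lets them run, and waits until the next lower level reaches a trigger value.

### 2.3 Prescribing the heights

We call a sequence of integers $z_0,\dots,z_\ell$ **admissible** if it has the following properties.

- (A1) We have $z_0<0$. For $j\ge1$, we have $z_j>z_{j-1}$ if $z_{j-1}<0$, and $z_j<z_{j-1}$ otherwise.
- (A2) Exactly two terms are zero. There is a positive term before the first zero and another between the two zeros.
- (A3) The last term is larger than all others.

An admissible sequence defines a level $k\ge1$ as follows. Each step from $z_{j-1}$ to $z_j$ contributes a variable of size $|z_j-z_{j-1}|$. It is a raiser for an increase and a dropper for a decrease. The offset $\beta_k$ is $-z_0$ plus the total size of the droppers. We put $T_k:=z_\ell$ and give all droppers of level $k$ the trigger value $T_{k-1}$.

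Level 0 consists of one raiser of some size $\alpha\ge2$, with $\beta_0:=1$ and $T_0:=\alpha-1$.

**Lemma 2** *Let the levels $1,\dots,K$ be defined by admissible sequences, and suppose that the order has the following properties.*

*(i) Within each level the droppers precede the raisers, and the variables of each kind appear in the order of their steps.*

*(ii) Each level $k\ge1$ lies entirely before or entirely after level $k-1$.*

*Then Algorithm 1 makes at least $2^K$ sweeps.*

*Proof* A **pass** of a level is the part of a sweep from its first to its last variable. By (ii), the passes of consecutive levels are disjoint and alternate. We prove the following by induction on $k$.

*Suppose that a pass of level $k$ begins with all variables of this level at 0 and with $h_j=0$ for $j>k$. Count this as pass 1. Then there is an $N\ge2^k$ such that pass $N$ ends with $h_k=T_k$, all earlier passes end with $h_k<T_k$, and no variable of a higher level moves before the end of pass $N$.*

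For $k=0$ this holds with $N=1$. Let $k\ge1$. Level $k+1$ is visited only between passes of level $k$. By Lemma 1(d), the higher levels therefore stay fixed until a pass ends with $h_k\ge T_k$. Until then Lemma 1 applies to level $k$.

In pass 1 all droppers go up, because the height after each of these moves is at most $z_0<0$. Now $h_k=z_0$, and the raisers go up in turn until $h_k\ge0$. By (A1), these are the first steps of the sequence. We call a variable *used* once it has performed its step.

Consider a later pass that begins with $h_k=z_j\ge0$, where $j<\ell$. The used droppers are visited first and stay at 0. For the unused ones there are two cases.

- If $z_j>0$, the preceding pass of level $k-1$ has set that level to zero, by Lemma 1(c). Hence $h_{k-1}=-\beta_{k-1}<0$. The droppers go down in turn until $h_k\le0$, and no further.
- If $z_j=0$, no dropper moves when $h_{k-1}<T_{k-1}$. Otherwise exactly one goes down.

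The used raisers are then visited with $h_k\le0$ and stay at 1. The unused raisers go up in turn as long as $h_k<0$. By (A1), all moves of the pass are the next steps of the sequence. The pass ends with $h_k\ge0$, and it is idle only if it begins with $h_k=0$ and $h_{k-1}<T_{k-1}$.

By (A2), pass 1 and every pass that leaves a zero end at a positive height. Each zero is therefore reached in a pass that begins at a positive height. That pass ends with $h_k=0$ and with all variables of level $k-1$ at 0. The induction hypothesis applies to the next pass of level $k-1$. It shows that level $k$ does leave the zero, and that this takes at least $2^{k-1}$ further passes.

There are two zeros, so the sequence is completed in a pass $N\ge2^k$. By (A3), all earlier passes end below $T_k$. This finishes the induction, and the case $k=K$ gives the lemma. □

## 3 Lower bounds for the number of sweeps

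We first apply Lemma 2 to the order of MINQ8. We then show that, for suitable weights, its hypotheses can be met within any given order. Random orders need a separate argument, since there the problem must be fixed before the order is known.

### 3.1 The order of MINQ8

**Theorem 1** *For every $K\ge1$ there is a problem (1) with $n=7K+1$, $a>0$ and integer data of $O(n)$ bits each, on which the first call of `fixbounds` in MINQ8, started at zero, makes at least $2^K$ sweeps.*

*Proof* Give the raiser of level 0 the size 2. For the other levels use the admissible sequence
$$-1,\ 1,\ 0,\ -1,\ 1,\ 0,\ -1,\ 2 .$$
It yields four droppers of size 1, raisers of sizes $2,2,3$, and the offset 5. We can take $H=6$ and $\lambda=16$. Sorting by weight lists the levels one after another, and within each level $k\ge1$ it lists the sizes as $1,1,1,1,2,2,3$. Hence Lemma 2 applies. □

Other values of $n$ are obtained by adding variables with $a_i>0$ and $c_i=a_ib$. Such a variable has $L_i<-b\le s$ and never moves. We call it **disabled**.

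### 3.2 Orders that do not depend on the linear term

**Theorem 2** *There is a constant $C$ such that for every $K\ge1$ and $n=C(K+1)$ there is a positive integer vector $a\in\mathbb Z^n$ with the following property. For every order there is a $c\in\mathbb Z^n$ such that Algorithm 1 makes at least $2^K$ sweeps on (1) with $b=0$. The entries of $a$ and $c$ have $O(n)$ bits.*

*Proof* Let $P$ be the product of the first 16 primes, the largest of which is 53. We use the 16 sizes $P/\pi$, where $\pi$ is one of these primes. Put $\mu:=160$, $M:=64\mu$ and $C:=16M$.

For $k=0,\dots,K$, *group $k$* contains $M$ variables of weight $\alpha\lambda^k$ for each of the 16 sizes $\alpha$. Here $H:=CP$ and $\lambda:=2H+2$. This defines $a$. Given an order, we select level $k$ from group $k$ in three steps.

*Step 1: separating consecutive groups.* Two disjoint sets of variables of even cardinality have halves of which one lies entirely before the other. To find them, scan the order until half of one set has been seen. Take this half and the last half of the other set.

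Apply this to groups 0 and 1, then to what remains of group 1 and to group 2, and so on. Each group is halved at most twice. It therefore retains at least $4M$ variables, and the retained parts of consecutive groups are separated. Any retained variable of group 0 can serve as level 0.

*Step 2: finding four blocks.* Scan the retained part of a group $k\ge1$ until some size has occurred $\mu$ times. These $\mu$ variables form the first block. Continue the scan with fresh counts, ignoring sizes already chosen, until four blocks have been found.

At most $3M$ variables are ignored, and each block requires at most $16\mu$ other variables. Since $3M+64\mu=4M$, the scan succeeds. We obtain four blocks, one after another, with distinct sizes $w_1,w_2,w_3,w_4$.

*Step 3: choosing a sequence.* For distinct sizes $p=P/\pi$ and $q=P/\pi'$, let $R(p,q)$ be the sequence that starts at $-p$, adds $q$ to a negative term, subtracts $p$ from a positive term, and stops at zero.

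In units of $P/(\pi\pi')$ we have $p=\pi'$ and $q=\pi$, and no term exceeds $\pi-1$. Count the initial term as the first subtraction. After $i$ subtractions and the additions that follow them, the sequence is at the least nonnegative residue of $-i\pi'$ modulo $\pi$. It therefore first reaches zero after $\pi$ subtractions and $\pi'$ additions, and before that it takes the value $\pi-1$. In the original units its maximum is
$$q\,(1-p/P)>0. \tag{6}$$
This number is strictly increasing in $q$ and strictly decreasing in $p$.

We now concatenate three such sequences:
$$\begin{array}{ll}R(w_1,w_2),\ R(w_1,w_2),\ R(w_1,w_3)&\text{if }w_2<w_3,\\[2pt] R(w_2,w_4),\ R(w_2,w_4),\ R(w_3,w_4)&\text{if }w_2>w_3.\end{array}$$
In both cases we cut off the third sequence at its maximum. The result satisfies (A1) and (A2) by construction, and (A3) by (6).

Each size is needed at most $3\cdot53<\mu$ times, so the variables can be taken from the blocks. In the first case the droppers come from block 1 and the raisers from blocks 2 and 3. In the second case the droppers come from blocks 2 and 3 and the raisers from block 4. Thus condition (i) of Lemma 2 holds, and condition (ii) holds by Step 1.

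We disable all variables that were not selected, and Lemma 2 gives the bound. Finally, replacing $(b,c)$ by $(0,c-ba)$ changes $f$ only by a constant. □

### 3.3 A random order

**Theorem 3** *There is a sequence of problems (1), with $n\to\infty$, $a>0$ and integer data of $O(n)$ bits each, such that the following holds. If the order is drawn uniformly at random and used in all sweeps, then Algorithm 1 makes at least $2^{n^{1/6}}$ sweeps with probability tending to one.*

*Proof* Let $K$ be large and $r:=\lceil K^2\ln^3K\rceil$. Every level $0,\dots,K$ has the offset $2r+1$ and contains one raiser $y_k$ of size $r^2+2r+1$. Every level $k\ge1$ also contains $r$ *small* raisers of size 2, and $r^2$ droppers of size 1 with trigger value $r^2$. Then
$$h_k\ge r^2\quad\text{iff}\quad y_k=1 .$$
We can take $\lambda=O(r^2)$. Moreover $n=O(K^5\ln^6K)$, so $K\ge n^{1/6}$ for large $K$.

Call an order *good* if it begins with consecutive segments
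$$Z_K,\ I_K,\ Z_{K-1},\ I_{K-1},\ \dots,\ Z_1,\ I_1$$
that contain none of the $y_k$, where $Z_k$ contains at least $2r+1$ droppers of level $k$ and $I_k$ contains at least two small raisers of level $k$. Let $Z_0$ be an empty segment just after $I_1$.

*Step 1: almost all orders are good.* Generate the order by sorting independent uniform keys in $[0,1]$. Let the segments correspond to the first $2K$ intervals of length $w:=1/(K^2\ln K)$. The probability that some $y_k$ falls into them is at most $2K(K+1)w$, which tends to zero.

The expected number of small raisers of level $k$ in $I_k$ is at least $\ln^2K$. The expected number of its droppers in $Z_k$ is at least $r\ln^2K$. For large $K$, both are at least twice the required numbers. By Chernoff's inequality, each of these $2K$ requirements fails with probability at most $\exp(-\frac18\ln^2K)=o(1/K)$. From now on let the order be good.

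*Step 2: the output has $y_K=1$.* Suppose that no variable can move, that $h_j=0$ for $j>k$, and that $y_k=0$. Then $h_k\ge0$, since otherwise $y_k$ would go up. This is impossible for $k=0$. For $k\ge1$ it implies that some dropper of level $k$ is at 1, because the small raisers have total size $2r$. This dropper cannot go down, so $h_k=0$ and $y_{k-1}=0$. Descending from $k=K$, we see that $y_K=0$ leads to a contradiction.

*Step 3: raising $y_K$ takes long.* We prove the following by induction on $k$.

*Suppose that at some moment of sweep $t$, not later than the start of $Z_k$, we have $h_j=0$ for $j>k$, and all variables of level $k$ positioned after $Z_k$ are 0. Then $y_k$ does not go up before sweep $t+2^k-1$.*

This is trivial for $k=0$. Let $k\ge1$, and consider the period before $y_k$ first goes up. By Lemma 1(d), the higher levels are fixed during this period. We examine the condition
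$$h_k\ge0,\qquad\text{or}\qquad h_k=-1\ \text{ and }\ y_{k-1}=1. \tag{7}$$

Once (7) holds, it continues to hold. Indeed, by Lemma 1, the height can become negative only when a dropper goes down at $h_k=0$ and $y_{k-1}=1$, and nothing goes down while $h_k<0$. Under (7), no dropper of level $k$ goes up.

As long as (7) fails, nothing goes down, and every dropper of level $k$ is 1 after its visit. The $2r+1$ droppers in $Z_k$ suffice to make $h_k\ge0$, so (7) holds by the end of $Z_k$ in sweep $t$. Consequently, all droppers of level $k$ positioned after $Z_k$ remain at 0. In the part of any sweep that follows $Z_k$, a nonnegative height $h_k$ therefore stays nonnegative, and the height 1 stays 1.

When $y_k$ goes up, we have $h_k<0$. Hence $h_k=-1$ throughout $I_k$ in that sweep, and all small raisers of level $k$ in $I_k$ were already at 1. There are at least two of them, and they were 0 at first. A move of one of them takes $h_k$ from $-1$ to 1, so they went up in different sweeps.

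Consider either of two such sweeps. It continues with $h_k=1$ to its end. By Lemma 1(c), all variables of level $k-1$ positioned after $I_k$ are set to 0. Since $h_k=1$ and $y_k=0$, some dropper of level $k$ is at 1. In the next sweep the first such dropper goes down, before $I_k$ is reached, and $h_k$ becomes 0.

At this moment the induction hypothesis applies to level $k-1$. Level $k$ stays fixed until $y_{k-1}$ goes up, and this wait extends over at least $2^{k-1}$ sweeps. The second of the two small raisers moves only after the first wait has ended, and the second wait begins in the sweep after that move. The two waits thus occupy disjoint sets of sweeps, and both end before $y_k$ goes up. This proves the assertion.

Taking $k=K$ and $t=1$ and using Step 2, we obtain at least $2^K$ sweeps. □

## 4 Predicting the output

Theorem 1 leaves open the possibility that the result of `fixbounds` could be computed quickly by other means. We exclude this unless P = PSPACE.

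We use the PSPACE-completeness of subset-sum games; see Fearnley and Jurdziński [3], who build on Travers [14]. Such a game consists of a list of pairs of nonnegative integers and a target, all in binary. A universal and an existential player alternately choose one number from the next pair, and the existential player wins if the sum equals the target. After shifting the target, each pair has the form $\{0,v_k\}$. It is thus PSPACE-complete to decide, for odd $K$ and integers $v_0,v_2,\dots,v_K$, whether

$$\forall u_K\in\{0,v_K\}\ \exists u_{K-1}\in\{0,v_{K-1}\}\ \cdots\ \exists u_2\in\{0,v_2\}:\quad u_2+\dots+u_K=v_0 . \tag{8}$$

**Theorem 4** *Given a problem (1) with rational data and an index $i$, it is PSPACE-complete to decide whether the first call of `fixbounds` in MINQ8, started at zero, returns a point with $x_i=1$.*

*Proof* Algorithm 1 runs in polynomial space, so it remains to prove hardness. Put $v_1:=0$, and define statements $V_k(u)$ about an integer $u$ by
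$$V_0(u):\iff u\ne0,\qquad V_k(u):\iff \neg V_{k-1}(u)\ \wedge\ \neg V_{k-1}(u+v_k).$$
Then $V_1(u)$ says that $u=0$, and $V_K(-v_0)$ is equivalent to (8). We construct levels that evaluate this recursion.

*Step 1: the data.* Each level $k=1,\dots,K$ has the offset 52 and consists of

- seven droppers of size 5 with trigger value 59,
- two droppers of size 7 with trigger value 56,
- four raisers of sizes 8, 12, 16 and 60.

Let $\varepsilon:=1/(2+2\sum_{k=0}^K|v_k|)$. We add $\varepsilon v_k$ to the weight of the raiser of size 12 in level $k$, keeping its threshold $L_i$, and we add $\varepsilon v_0$ to $b$. Then (4) holds, where $\xi$ is an integer multiple of $\varepsilon$ and $|\xi|<\frac12$.

Level 0 has the offset 0. It consists of three special variables of sizes $1,56,59$, with the thresholds $L_i=-\varepsilon/2,\ \varepsilon/2,\ 2$, respectively.

An additional level $K+1$ has the offset 1 and consists of one dropper of size 1 with trigger value 59, the *flag*. For the moment we start with the flag at 1 and all other variables at 0.

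Take $H=116$ and $\lambda=256$. All variables satisfy (5), which is the only property of the special variables needed in Lemma 1. The order of MINQ8 lists the levels one after another, and each level by increasing size.

*Step 2: evaluation.* We prove the following by induction on $k\le K$.

*Suppose that a sweep begins with all variables of the levels $0,\dots,k$ at 0, with $h_j=0$ for $j>k$, and with $\xi=\varepsilon u$. Then some pass of level $k$ ends with $h_k\ge56$. No higher variable moves before the end of the first such pass, and this pass ends with $h_k\ge59$ iff $V_k(u)$ holds.*

The assertion about higher variables follows from Lemma 1(d). For $k=0$, rule (2) shows that the first pass ends at the height 60 if $u<0$, at 56 if $u=0$, and at 59 if $u>0$.

Let $k\ge1$. In the first pass all droppers go up, giving the height $-3$, and the raiser of size 8 leads to 5. The next sweep resets all lower levels, and one dropper leads to 0. By induction, level $k-1$ now evaluates $V_{k-1}(u)$, while level $k$ waits.

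If the answer is true, a dropper of size 5 goes down. If it is false, these droppers stay and one of size 7 goes down. At positive heights, droppers of size 5 go down until the height is at most zero. At a negative height, the next unused raiser goes up. The resulting heights are shown in Table 1.

**Table 1** Heights of level $k$ from its first zero onward

| $V_{k-1}(u)$ | $V_{k-1}(u+v_k)$ | Successive values of $h_k$ |
|---|---|---|
| true | not evaluated | $0,-5,7,2,-3,13,8,3,-2,\mathbf{58}$ |
| false | true | $0,-7,5,0,-5,11,6,1,-4,\mathbf{56}$ |
| false | false | $0,-7,5,0,-7,9,4,-1,\mathbf{59}$ |

In the last two rows, the second zero is reached in a sweep that begins at height 5 and therefore resets all lower levels. The raiser of size 12 is now at 1, so $\xi=\varepsilon(u+v_k)$. By induction, level $k-1$ then evaluates $V_{k-1}(u+v_k)$, as stated in the table.

Including the step to the first zero, each row needs at most seven droppers of size 5 and two of size 7, so there are enough. No other moves occur in level $k$. Indeed, used droppers of size 5 are visited at $h_k\ge0$, used droppers of size 7 at $h_k\ge-5$, and used raisers at $h_k\le0$. By Lemma 1 they all stay. The last entries of the rows prove the assertion.

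*Step 3: the flag.* Apply Step 2 with $k=K$ and $u=-v_0$.

If (8) is true, level $K$ reaches the height 59 and the flag goes down. While $h_{K+1}=-1$, nothing goes down, by Lemma 1(c). Hence $h_K$ stays at least 59, and by Lemma 1(b) the flag never goes up again.

If (8) is false, level $K$ reaches the height 56 or 58, with its raiser of size 60 at 1. As long as this raiser and the flag stay at 1, we have $h_K\ge8$. No variable of level $K$ can then go up, so $h_K\le58$. But the raiser needs $h_K\ge60$ to go down, and the flag needs $h_K\ge59$. Both therefore stay at 1.

Thus the flag ends at 0 iff (8) is true. Finally, we substitute $1-x_i$ for the flag. Up to a constant, this gives a problem of the form (1) with the same $d_i$ and the starting point zero. Its data can be computed in polynomial time. □

## 5 Strictly convex quadratic programs

The finite termination theorem of [5] assumes a positive definite Hessian. Neither this assumption nor good conditioning removes the lower bounds.

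**Corollary 1** *For every fixed rational $\eta>0$, the lower bounds of Theorems 1–3 and the PSPACE-completeness in Theorem 4 also hold for strictly convex problems on $[0,1]^n$, started at zero, whose Hessian has the form $\sigma I+aa^T$ and condition number at most $1+\eta$.*

*Proof* Let $\sigma:=2\lceil\|a\|_2^2/\eta\rceil$, and add $\frac\sigma2\sum_ix_i(x_i-1)$ to $f$. This does not change $f$ at any vertex. It increases every $d_i$ by $\sigma/2$, so the order of MINQ8 is unchanged as well. Hence Algorithm 1 makes the same moves as before. The new Hessian depends only on $a$ and $\eta$, and its condition number is $1+\|a\|_2^2/\sigma$. □

In the format of MINQ8, these problems have $m=n+1$ rows. They show that [5, Theorem 2] cannot be strengthened to a running time polynomial in the input length and the condition number.

## 6 Example and discussion

### 6.1 The smallest instance

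For $K=1$, the problem of Theorem 1 has $b=81$ and
$$a=(2,16,16,16,16,32,32,48)^T,\qquad c=(-1,120,120,120,120,-256,-256,-768)^T .$$
Table 2 lists the first five sweeps, which can be checked by hand from (2). Level 0 is reset in sweeps 2 and 4. It runs, and triggers a dropper of level 1, in sweeps 3 and 5.

**Table 2** The state after each of the first five sweeps

| Sweep | Level 0 | Droppers | Raisers | $h_1$ | $s$ | $f$ |
|---|---|---|---|---|---|---|
| start | 0 | 0000 | 000 | −5 | −81 | 3280.5 |
| 1 | 1 | 1111 | 100 | 1 | 17 | 367.5 |
| 2 | 0 | 0111 | 100 | 0 | −1 | 104.5 |
| 3 | 1 | 0011 | 110 | 1 | 17 | −128.5 |
| 4 | 0 | 0001 | 110 | 0 | −1 | −391.5 |
| 5 | 1 | 0000 | 111 | 2 | 33 | −736.5 |

### 6.2 Discussion summary

Since no vertex is repeated, Algorithm 1 makes at most $2^n$ sweeps. Its worst case with the order of MINQ8 is therefore $2^{\Theta(n)}$ already for $m=1$. The rank cannot be lowered further, as a linear objective needs at most two sweeps.

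In Theorem 2, the vector $c$ must be allowed to depend on the order. For $a>0$, take a vertex minimizing $f$ among all vertices, with as few ones as possible, and list its support first. By (2), the first sweep reaches this vertex and the second changes nothing.

Large weights are necessary, too. Let $b=0$, and let the $a_i$ be positive integers with sum $W$. Replacing each noninteger $L_i$ by $\lfloor L_i\rfloor+\frac12$ and truncating all $L_i$ to $[-1,W+1]$ changes no move. Afterwards $|f|=O(W^2)$, and every move gains at least $\frac12$. There are thus only $O(W^2)$ moves.

Our bounds concern the work inside one call of `fixbounds`. They say nothing about the number of iterations of the main loop of MINQ8, and they do not conflict with its good performance on the test sets of [5]. They do suggest that an implementation should limit the number of sweeps per call. We have not settled the case in which a new random order is drawn for every sweep.
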